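\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumptions}[equation]{Assumptions}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}{Question}

\title[Random hopping at the band centre]{Bounded i.i.d.\ hopping with a H\"older continuous law: no exponential dynamical localization at the band centre in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

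\begin{document}

\begin{abstract}
We study the operator on $\ell^2(\Z^d)$ with zero diagonal and bounded i.i.d.\ real nearest-neighbour entries. For $d=1$ this is the simple tridiagonal model of Babet and Popescu. Economou and Antoniou predicted in 1977 that, in three dimensions, no amount of such disorder localizes the centre of the band. We prove that exponential dynamical localization fails on every interval $[-a,a]$, in every dimension and for every H\"older continuous entry law. More precisely, the propagator cannot decay like $\exp(-|x|^\zeta)$ uniformly in time with $\zeta>1-\frac1{2d(d+1)}$, either in mean or in the almost sure semi-uniform sense. For an arbitrary bounded law, we show that either the density of states measure is not H\"older continuous at zero, or the high moments of a wave packet grow as a power of time. We do not prove the existence of continuous spectrum.
\end{abstract}

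\maketitle
\tableofcontents

\section{Introduction}

Tridiagonal matrices with zero diagonal and i.i.d.\ off-diagonal entries go back to Dyson \cite{Dy53}. Babet and Popescu \cite{BP25} call this the simple tridiagonal model. They describe its limiting spectral law $\mu_b$ by a random continued fraction. They also realize the joint limit of several such matrices by operators $SB+BS^*$, with i.i.d.\ diagonal operators $B$ and one common shift $S$. They point out that band matrices involve several powers of that shift, and they ask what the shift implies for the eigenvectors.

We show that the shift forces a form of delocalization, and that it does so in every dimension. The model is
\begin{equation}\label{model}
 H=\sum_{j=1}^d\bigl(S_jB_j+B_jS_j^*\bigr),
 \qquad\text{that is,}\qquad
 (H\psi)(x)=\sum_{y\sim x}b_{xy}\psi(y),
\end{equation}
where $S_1,\dots,S_d$ are the coordinate shifts on $\ell^2(\Z^d)$ and the edge weights $b_{xy}=b_{yx}$ are i.i.d. It is known as the random hopping model.

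Strong diagonal disorder localizes the whole spectrum \cite{AW15}. Purely off-diagonal disorder also produces localization near the spectral edges; see \cite{KN03}. The energy $0$ is expected to be different. Economou and Antoniou \cite{EA77} argued that for $d=3$ the states at the band centre stay extended however strong the disorder is, and numerical work supports this \cite{CRS99}. For $d=2$ the band centre is expected to be critical, with a divergent density of states \cite{Ga93,MDH02}.

The one-dimensional case is much better understood. Shapiro \cite{Sh21} studied incomplete localization on chiral strips, and Markovi\'c and Schulz-Baldes \cite{MS26} studied logarithmic transport in the chain. The singularity found by Dyson was established for general laws by Kotowski and Vir\'ag.

\begin{theorem}[Theorem 1.1 in \cite{KV17}]\label{KV}
Let $d=1$ and $0<\sigma^2=\operatorname{Var}\log|b|<\infty$. Then
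$\mu_b(-\varepsilon,\varepsilon)=(1+o(1))\,\sigma^2/\log^2\varepsilon$ as $\varepsilon\to0$.
\end{theorem}

In higher dimensions, the standard way to exclude localization is to find two regimes with different values of a topological index. Germinet, Klein and Schenker \cite{GKS07} did this for random Landau Hamiltonians, using the Hall conductance. That conductance vanishes for the real operator \eqref{model}. We know of no earlier proof, for $d\ge3$, that localization fails for \eqref{model} at arbitrary disorder strength.

Our first goal is to exclude exponential dynamical localization at the band centre, for all $d$ and all bounded H\"older continuous laws. Our second goal is to show that, for every bounded law, only a singularity of the density of states can prevent power-law transport.

\subsection{Preliminaries}

We write $|x|$ for the supremum norm on $\Z^d$, and put
\[
 \Lambda_r(x)=\{y:|y-x|\le r\},\qquad \Lambda_r=\Lambda_r(0).
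\]
For $S\subset\Z^d$, the projection onto $\ell^2(S)$ is $\ind_S$, and $H_S$ is the restriction of $H$ to $\ell^2(S)$. We set $G(z)=(z-H)^{-1}$ and $G_S(z)=(z-H_S)^{-1}$.

A vertex is even or odd according to the parity of the sum of its coordinates. Let $\Gamma$ be multiplication by $1$ on even vertices and by $-1$ on odd vertices. Then $\Gamma H\Gamma=-H$. Consequently, if $f$ is an odd function, $f(H)\delta_x$ is supported on the vertices of parity opposite to $x$.

\begin{definition}[Density of states, propagator, and moments]
The density of states measure is defined by $\int f\,d\mu_b=\E\langle\delta_0,f(H)\delta_0\rangle$. For $a>0$, let $P_a=\ind_{[-a,a]}(H)$ and
\[
 K_a(x,y):=\sup_{t\in\R}\bigl|\langle\delta_y,e^{-itH}P_a\delta_x\rangle\bigr|.
\]
For $p,T>0$, the time-averaged moment is
\[
 M_{a,p}(T):=\frac1T\int_0^\infty e^{-t/T}\,
 \E\sum_y|y|^p\bigl|\langle\delta_y,e^{-itH}P_a\delta_0\rangle\bigr|^2\,dt .
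\]
\end{definition}

Exponential dynamical localization on $[-a,a]$ is the bound $\E K_a(0,y)\le Ce^{-c|y|}$. This is what the fractional moment method proves where it applies \cite{AW15}. The bootstrap multiscale analysis gives decay $e^{-|y|^\zeta}$ for every $\zeta<1$ \cite{GK01}.

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $d$, on the law of $b$, and on the fixed parameters of a statement.

\subsection{Main result}

\begin{assumptions}
We use two conditions on the weights.
\begin{itemize}
\item[(H1)] The weights are i.i.d.\ copies of a real random variable $b$ with $|b|\le1$.
\item[(H2)] For some $\alpha\in(0,1]$, we have $\p(|b-t|\le\varepsilon)\le C\varepsilon^\alpha$ for all $t\in\R$ and $\varepsilon>0$.
\end{itemize}
\end{assumptions}

The constant $1$ in (H1) is a normalization. Every bounded density satisfies (H2). Neither condition limits the spread of $\log|b|$, which measures the strength of the disorder. Put
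\[
 \zeta_d:=1-\frac1{2d(d+1)}.
\]

\begin{theorem}\label{main}
Let $d\ge1$ and assume (H1) and (H2). For every $a>0$ and $\zeta>\zeta_d$,
\begin{equation}\label{eq:main}
 \sup_{x,y\in\Z^d}\exp\bigl(|x-y|^\zeta-|x|^{1/2}\bigr)K_a(x,y)=\infty
 \qquad\text{almost surely}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}, the following hold.
\begin{enumerate}
\item We have $\limsup_{|y|\to\infty}e^{|y|^\zeta}\,\E K_a(0,y)=\infty$. In particular, exponential dynamical localization fails on $[-a,a]$.
\item Almost surely, the range of $P_a$ has no orthonormal basis of eigenvectors $\psi_k$ such that, for some centres $x_k\in\Z^d$ and some finite $C_\omega$,
\[
 |\psi_k(y)|\le C_\omega\exp\bigl(|x_k|^{1/3}-|y-x_k|^\zeta\bigr)
 \qquad\text{for all }k,y.
\]
\end{enumerate}
\end{corollary}

The next two results do not need (H2).

\begin{theorem}[Singularity or transport]\label{transport}
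Let $d\ge1$ and assume (H1). Suppose that $\mu_b([-\varepsilon,\varepsilon])\le C\varepsilon^\gamma$ for some $\gamma\in(0,1]$ and all $\varepsilon>0$. Then, for all $a,p>0$ and all large $T$,
\[
 M_{a,p}(T)\ge c\,T^{\gamma p/d-\gamma-2}.
\]
\end{theorem}

Both theorems rest on the fact that the sign of $H$ cannot be computed locally. A \emph{local rule of radius $r$} is a real random vector $\Psi_0$, supported in $\Lambda_r$, which is a measurable function of the weights of the edges inside $\Lambda_r$. We write $\Psi_x$ for the vector supported in $\Lambda_r(x)$ obtained by applying the same function to the weights around $x$.

\begin{theorem}[No local rule for the sign]\label{local}
There is $c_d>0$, depending only on $d\ge1$, with the following property. Assume (H1). Let $f:\R\to[-1,1]$ be an odd Borel function, and let $\Psi$ be a local rule of integer radius $r\ge1$. Then, with probability at least $c_d$,
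\begin{equation}\label{eq:local}
 \sum_{x\in\Lambda_{3r}}\Bigl(\|f(H)\delta_x-\Psi_x\|^2+1-\|f(H)\delta_x\|^2\Bigr)\ge c_d .
\end{equation}
If the law of $b$ has no atoms, it follows that
$\E\|\sgn(H)\delta_0-\Psi_0\|^2\ge c_d^2(7r)^{-d}$.
\end{theorem}

\begin{remark}[Scope]
Theorem~\ref{main} excludes the conclusions of the two standard localization methods. It does not exclude decay with a smaller exponent $\zeta$, and it does not determine the spectral type. For $d=1$ the spectrum is in fact pure point. We do not verify the hypothesis of Theorem~\ref{transport} for any disordered model.
\end{remark}

\begin{remark}[Origin of the ideas]
Theorem~\ref{local} is an obstruction of Lieb--Schultz--Mattis type \cite{LSM61}. Its physical counterparts are the parity effect in chiral wires \cite{BMSA98} and the principle that a symmetry of the ensemble can prevent localization \cite{FHEA14}. The proof uses helical boundary conditions, as in \cite{YO20}, and a signature in the style of the spectral localizer of Loring and Schulz-Baldes \cite{LS17}.

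To deduce Theorem~\ref{main} one would normally use a Wegner estimate, but the estimate for random hopping degenerates at energy $0$. Proposition~\ref{product} replaces it. Its proof combines reflection with concentration, as in rates of convergence for first-passage percolation \cite{Al93}. It also uses a diagonal scaling adapted to a matching, an idea familiar from sparse elimination \cite{ON96}, and a growth argument of De Giorgi type.
\end{remark}

\paragraph{\textbf{Structure of the paper.}}
In Section~\ref{s:2} we wind $\Z^d$ onto a line and prove Theorem~\ref{local}. Section~\ref{s:3} constructs local rules from bounds on the propagator and proves Theorem~\ref{transport}. Section~\ref{s:4} contains the substitute for the Wegner estimate. Section~\ref{s:5} proves Theorem~\ref{main} and gives examples.

\section{Band operators and the role of the shift}\label{s:2}

\subsection{Operators generated by one shift}

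The shift preserves the law of a stationary operator on $\Z$, but it changes the sign of $\Gamma$. The following lemma exploits this.

\begin{lemma}\label{band}
Let $m$ be an odd positive integer and let $(\beta_i)_{i\in\Z}$ be i.i.d.\ random vectors. Let $W$ be a real symmetric matrix indexed by $\Z$, of the form
\[
 W(i,i+k)=F_k(\beta_{i-m},\dots,\beta_{i+m}),
\]
where $F_k=0$ unless $k$ is odd and $|k|\le m$. Then, for $J=[-41m,142m]\cap\Z$,
\[
 \p\bigl(\|(W^2-1)\ind_J\|\le\tfrac12\bigr)\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the event in the statement. On $\Omega$,
\begin{equation}\label{eq:iso}
 \tfrac12\|\psi\|^2\le\|W\psi\|^2\le\tfrac32\|\psi\|^2,
 \qquad\psi\in\ell^2(J).
\end{equation}
For real $k\in[0,101m]$, put
\[
 v_k(i)=(-1)\vee\Bigl(\frac{i-k}{40m}\wedge1\Bigr),
 \qquad J_k=[k-41m,k+41m]\cap\Z\subset J.
\]
Let $\chi:J\to[0,1]$ be equal to $1$ on $J_k$, and let $V=\chi W\chi$, acting on $\ell^2(J)$. We claim that on $\Omega$ the symmetric matrix $V+\Gamma v_k$ is invertible.

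Since $V$ anticommutes with $\Gamma$,
\[
 (V+\Gamma v_k)^2=V^2+v_k^2+\Gamma[v_k,V].
\]
Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the restriction of $\psi$ to $\{|v_k|<1\}$. Then $V\psi_1=W\psi_1$ and $\|\psi_2\|\le\|v_k\psi\|$. By \eqref{eq:iso}, we have $\|V\|\le\sqrt{3/2}$ and
$\|\psi_1\|\le\sqrt2\,\|V\psi\|+\sqrt3\,\|v_k\psi\|$. Hence $V^2+v_k^2\ge1/6$.

To bound the commutator, cut $J$ into blocks of length $m$, so that $V$ is block tridiagonal. The function $v_k$ is within $1/40$ of a function which is constant on blocks and jumps by at most $1/40$ between adjacent blocks. This function and the remainder each contribute at most $2\|V\|/40$. Thus $\|[v_k,V]\|\le\|V\|/10<1/6$, which proves the claim.

For integer $k$, let $\sigma_k$ be the signature of the restriction of $W+\Gamma v_k$ to $J_k$, that is, the number of positive eigenvalues minus the number of negative ones. On $\Omega$, the claim shows that the signature of $V+\Gamma v_k$ does not change when we vary $k$ with $\chi=1$, nor when we deform $\chi$ from $1$ to $\ind_{J_k}$. Therefore
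\[
 \sigma_k+\sum_{i\in J\setminus J_k}(-1)^i\sgn(i-k)
\]
does not depend on $k$. For $k=0$ the sum runs over $[41m+1,142m]$, and for $k=101m$ it runs over $[-41m,60m-1]$. It equals $1$ in both cases. So $\sigma_0=\sigma_{101m}$ on $\Omega$. This number is nonzero, because it is the signature of an invertible matrix of odd order.

The variables $\sigma_0$ and $\sigma_{101m}$ depend on disjoint sets of the $\beta_i$, so they are independent. Translation by the odd integer $101m$ preserves the law of $W$ and turns $\Gamma$ into $-\Gamma$. Since
\[
 W-\Gamma v_0=-\Gamma(W+\Gamma v_0)\Gamma,
\]
we get $\sigma_{101m}\stackrel d=-\sigma_0$. It follows that
\[
 \p(\Omega)\le\p(\sigma_0\sigma_{101m}>0)
 =2\,\p(\sigma_0>0)\,\p(\sigma_0<0)\le\tfrac12.\qedhere
\]
\end{proof}

\subsection{From the lattice to a band operator}

We first record a standard fact.

\begin{lemma}\label{kernel}
If (H1) holds and the law of $b$ has no atoms, then $\ker H=\{0\}$ almost surely.
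\end{lemma}

\begin{proof}
A cube $Q$ of even side has a perfect matching. So $\det H_Q$ is a nonzero polynomial in the weights, and $H_Q$ is almost surely invertible. The restriction to $Q$ of a vector in $\ker H$ is then determined by its values on the outer boundary $\partial Q$. If $P$ is the projection onto $\ker H$, the contraction $\ind_QP\ind_Q$ therefore has rank at most $|\partial Q|$. Taking the expected trace gives $\E P(0,0)\le|\partial Q|/|Q|$, which tends to $0$ as $Q$ grows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
Write $F=f(H)$, and let $\varepsilon^2$ be the sum in \eqref{eq:local}. We may assume that $\Psi_0$ is supported on odd vertices, since restricting it to them can only decrease $\varepsilon$. Define
\[
 W(x,y)=\tfrac12\bigl(\Psi_x(y)+\Psi_y(x)\bigr).
\]
This matrix is symmetric. Its entries vanish unless $x-y$ is odd and $|x-y|\le r$. Its row $x$ is a function of the weights in $\Lambda_{2r}(x)$.

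We have
\[
 \sum_{x\in\Lambda_{2r}}\sum_y|\Psi_x(y)-F(x,y)|^2\le\varepsilon^2,
 \qquad
 \sum_{x\in\Lambda_{2r}}\sum_y|\Psi_y(x)-F(x,y)|^2\le2\varepsilon^2 .
\]
For the second bound, treat $y\in\Lambda_{3r}$ and $y\notin\Lambda_{3r}$ separately; in the latter case $\Psi_y(x)=0=\Psi_x(y)$. Hence $\|(W-F)\ind_{\Lambda_{2r}}\|\le2\varepsilon$. Also
\[
 \|(F^2-1)\ind_{\Lambda_r}\|^2\le\sum_{x\in\Lambda_r}\langle\delta_x,(1-F^2)\delta_x\rangle\le\varepsilon^2 .
\]
Now $W^2-F^2=(W-F)W+F(W-F)$, and $W$ maps $\ell^2(\Lambda_r)$ into $\ell^2(\Lambda_{2r})$ with norm at most $1+2\varepsilon$. Therefore
\begin{equation}\label{eq:W2}
 \|(W^2-1)\ind_{\Lambda_r}\|\le5\varepsilon+4\varepsilon^2 .
\end{equation}

We next replace the $d$ shifts by powers of a single shift. Let
\[
 N=20r+1,\qquad m=N^d,\qquad \varpi(x)=x_1+Nx_2+\dots+N^{d-1}x_d .
\]
The homomorphism $\varpi:\Z^d\to\Z$ preserves parity. It maps each translate of $\Lambda_{10r}$ bijectively onto an interval of $m$ integers. Take i.i.d.\ copies $\beta_{i,j}$ of $b$, for $i\in\Z$ and $1\le j\le d$, and give the edge $\{x,x+e_j\}$ the weight $\beta_{\varpi(x),j}$. With these weights the matrix $W$ is invariant under translations by $\ker\varpi$. So we can define a matrix $\widehat W$ on $\Z$ by
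\[
 \widehat W(\varpi(x),\varpi(y))=W(x,y)\qquad\text{for }|x-y|\le r,
\]
all other entries being zero. It satisfies the hypotheses of Lemma~\ref{band}.

The new weights are i.i.d.\ inside each translate of $\Lambda_{10r}$. Hence, for every $x$, the norm $\|(\widehat W^2-1)\ind_{\varpi(\Lambda_r(x))}\|$ has the same law as the left side of \eqref{eq:W2}. The interval $J$ of Lemma~\ref{band} is covered by $n$ sets $\varpi(\Lambda_r(x))$, where $n$ depends only on $d$. The lemma, the triangle inequality and a union bound give
\[
 \p\Bigl(5\varepsilon+4\varepsilon^2>\frac1{2n}\Bigr)\ge\frac1{2n}.
\]
This proves \eqref{eq:local}. For the last assertion, take $f=\sgn$, use Lemma~\ref{kernel}, and take expectations.
\end{proof}

\section{The resolvent on the imaginary axis}\label{s:3}

In this section we assume only (H1). For $\eta>0$ we apply Theorem~\ref{local} with
\[
 f(E)=\frac{E}{\sqrt{E^2+\eta^2}},\qquad
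 \Psi_x=f(H_{\Lambda_r(x)})\delta_x .
\]
Put $\varepsilon_x=\|f(H)\delta_x-\Psi_x\|$ and
\[
 \nu(x)=\bigl\langle\delta_x,\eta^2(H^2+\eta^2)^{-1}\delta_x\bigr\rangle
 =-\eta\,\Im G(i\eta)(x,x).
\]
The theorem then says that, for all $r\ge1$ and $\eta>0$,
\begin{equation}\label{eq:alt}
 \p\Bigl(\sum_{x\in\Lambda_{3r}}\bigl(\varepsilon_x^2+\nu(x)\bigr)\ge c_d\Bigr)\ge c_d .
\end{equation}

The term $\nu(x)$ is the spectral weight of $\delta_x$ at energies of order at most $\eta$. We bound $\varepsilon_x$ in terms of
\[
 \tau_x(u):=u\,\bigl\|\ind_{\{y:|y-x|\ge r\}}G(iu)\delta_x\bigr\|,\qquad u>0 .
\]

\begin{lemma}\label{tails}
For all $u>0$ and all $S\supset\Lambda_r(x)$,
\begin{align}
 \tau_x(u)&\le u\int_0^\infty e^{-ut}
 \bigl\|\ind_{\{y:|y-x|\ge r/2\}}e^{-itH}P_a\delta_x\bigr\|\,dt+Ce^{-cr},\label{eq:t1}\\
 \|G(iu)\delta_x-G_S(iu)\delta_x\|&\le2d\,u^{-2}\tau_x(u),\label{eq:t2}\\
 \varepsilon_x&\le\frac{4d}\pi\int_0^\infty
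 \frac{\tau_x\bigl(\sqrt{\eta^2+s^2}\bigr)}{\eta^2+s^2}\,ds .\label{eq:t3}
\end{align}
The constants depend only on $a$ and $d$.
\end{lemma}

\begin{proof}
We have $\|H\|\le2d$. Let
\[
 q(E)=\Bigl(\frac{4d^2-E^2}{4d^2+u^2}\Bigr)^{\lfloor r/4\rfloor}.
\]
Since $q(iu)=1$, the function $(1-q(E))/(iu-E)$ is a polynomial of degree less than $r/2$. So we may replace $G(iu)$ by $q(H)G(iu)$ in the definition of $\tau_x(u)$. Next, $\|q(H)(1-P_a)\|\le Ce^{-cr}$, and $q(H)$ is a contraction which moves supports by at most $r/2$. The formula $G(iu)=-i\int_0^\infty e^{-ut}e^{-itH}dt$ now gives \eqref{eq:t1}.

The operator $H-(H_S\oplus H_{S^c})$ has norm at most $2d$ and involves only vertices at distance at least $r$ from $x$. So \eqref{eq:t2} follows from the resolvent identity. Finally, \eqref{eq:t3} follows from \eqref{eq:t2} and
\[
 f(E)=-\frac2\pi\int_0^\infty\Re\,\frac1{i\sqrt{\eta^2+s^2}-E}\,ds .\qedhere
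\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{transport}]
Take $\eta=1/T$. The hypothesis on $\mu_b$ gives $\E\nu(0)\le CT^{-\gamma}$. Choose $r=\lfloor c'T^{\gamma/d}\rfloor$ with $c'$ small. Then \eqref{eq:alt} and stationarity imply $\E\varepsilon_0^2\ge cr^{-d}$.

For $u\ge\eta$, estimate \eqref{eq:t1} and Jensen's inequality give
\[
 \E\tau_0(u)^2\le C\,uT\bigl(r^{-p}M_{a,p}(T)+e^{-cr}\bigr).
\]
Insert this in \eqref{eq:t3} and use Minkowski's inequality. Since $\int_0^\infty(\eta^2+s^2)^{-3/4}ds=CT^{1/2}$, we obtain
\[
 cr^{-d}\le\E\varepsilon_0^2\le CT^2\bigl(r^{-p}M_{a,p}(T)+e^{-cr}\bigr).
\]
Thus $M_{a,p}(T)\ge c\,r^{p-d}T^{-2}$ for large $T$.
\end{proof}

\section{The finite hopping model}\label{s:4}

In this section $d\ge2$, and (H1) and (H2) hold. No localization is assumed. Let $\ell$ be a large even integer, and put
\[
 L=\ell^{d+1},\qquad R=\lceil L^{\zeta_d}\rceil,\qquad
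 \Lambda=\{-L/2+1,\dots,L/2\}^d .
\]
Then
\begin{equation}\label{eq:scales}
 R^d\ge L^d\ell^{-1/2},\qquad R/\ell^d\to\infty,\qquad R/L\to0 .
\end{equation}
Fix $\eta\in(0,e^{-R}]$ and define $g(x)>0$ by
\[
 g(x)^2=\eta\,(H_\Lambda^2+\eta^2)^{-1}(x,x)=-\Im G_\Lambda(i\eta)(x,x).
\]
A near-zero mode at $x$ makes $g(x)^2$ of order $1/\eta$. We do not exclude such modes. We show that two of them, on opposite sublattices, cannot be close to each other.

\begin{proposition}\label{product}
With probability tending to $1$ as $\ell\to\infty$, uniformly in $\eta$, we have
\[
 g(x)\,g(y)\le L^{CR}
\]
for all $x,y\in\Lambda_{L/4}$ of opposite parity with $|x-y|\le R$.
\end{proposition}

For adjacent $x,y$, such a bound follows by averaging over $b_{xy}$. For distant vertices there is no corresponding variable. We instead control the oscillation of $\log g$ on each sublattice through determinants.

\subsection{Determinants and multi-affine polynomials}

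For a finite set $S\subset\Z^d$, let $B_S$ be the block of $H_S$ which maps even vertices to odd vertices. Put $\Delta(S)=|\det B_S|$ if $B_S$ is square and $\Delta(S)=0$ otherwise, with $\Delta(\emptyset)=1$. The polynomial $\det B_S$ is multi-affine, that is, affine in each weight. Its monomials are the perfect matchings of $S$, with coefficients $\pm1$. Also $\Delta(S)^2=|\det H_S|\le(2d)^{|S|}$.

The matrix $A=\Gamma H$ is real and antisymmetric. Expansion in principal minors gives
\begin{equation}\label{eq:D}
 D(S):=\det(\eta+A_S)=\sum_{U\subset S}\eta^{|U|}\Delta(S\setminus U)^2 .
\end{equation}
Thus $D(S)^{1/2}$ is the Euclidean norm of a vector-valued multi-affine polynomial. If $xy$ is an edge of $S$, the coefficient of $b_{xy}$ in this polynomial has norm $D(S\setminus\{x,y\})^{1/2}$.

\begin{lemma}\label{affine}
For vectors $p,q$ in a Euclidean space, not both zero,
\begin{equation}\label{eq:small}
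 \p\bigl(\|p+bq\|\le\varepsilon\max(\|p\|,\|q\|)\bigr)\le C\varepsilon^\alpha .
\end{equation}
Let $P$ be a nonzero vector-valued multi-affine polynomial in $n$ weights, and let $X=\log\|P\|$.
\begin{enumerate}
\item Regard $P$ as a polynomial in $k$ of the weights, and let $P'$ be the coefficient of any one monomial, possibly the constant one. Then $\E X\ge\E\log\|P'\|-Ck$.
\item For $|s|\le c$, we have $\E e^{s(X-\E X)}\le e^{Cs^2n}$.
\end{enumerate}
The constants depend only on the law of $b$.
\end{lemma}

\begin{proof}
Let $M=\max(\|p\|,\|q\|)$. If $\|q\|\le M/2$, then $\|p+bq\|\ge M/2$. Otherwise $\|p+bq\|\ge\frac M2|b-t_0|$, where $t_0$ minimizes $\|p+tq\|$ over $\R$. So (H2) gives \eqref{eq:small}. Since also $\|p+bq\|\le2M$, the variable $\xi=\log(\|p+bq\|/M)$ satisfies $\E e^{\alpha|\xi|/2}\le C$.

Applying this to one weight at a time proves (1). In particular $X$ is integrable. Now let $X'$ be obtained from $X$ by resampling one weight. Conditionally on the other weights, $X-X'$ is the difference of two independent copies of such a variable $\xi$. By Jensen's inequality, the martingale differences $Y_i$ of $X$ satisfy $\E(e^{\alpha|Y_i|/2}\mid\mathcal F_{i-1})\le C$. As they are centred, $\E(e^{sY_i}\mid\mathcal F_{i-1})\le e^{Cs^2}$ for $|s|\le\alpha/4$. This proves (2).
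\end{proof}

\subsection{Removing a cube}

Partition $\Lambda$ into cubes of side $\ell^2$. A cube $Z\subset\Lambda$ is \emph{aligned} if it is a union of cubes of this partition.

\begin{proposition}\label{hole}
With probability tending to $1$, uniformly in $\eta$, every aligned cube $Z$ satisfies
\[
 \frac{D(\Lambda\setminus Z)}{D(\Lambda)}\ge\exp\bigl(-C|Z|-CR^d\bigr).
\]
\end{proposition}

We need a fact about domino tilings.

\begin{lemma}\label{domino}
Remove from the bottom row of a $2\ell\times2\ell$ square a set of cells which is symmetric about the vertical axis of the square. The remaining cells can be tiled by dominoes.
\end{lemma}

\begin{proof}
Let the removed cells lie in the columns $p_1>\dots>p_n$ of the left half and in their mirror images $p_k'=2\ell+1-p_k$. We tile what remains of $[p_k,p_k']\times[1,2k]$ by induction on $k$. First fill the unused columns strictly between $p_k$ and $p_k'$ with vertical dominoes, up to height $2k-2$. Then fill rows $2,\dots,2k-1$ of the columns $p_k$ and $p_k'$ vertically. The rest of row $2k-1$, and row $2k$, have even length and are filled horizontally. After step $n\le\ell$, the uncovered part of each column of the square has even length.
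\end{proof}

\begin{proof}[Proof of Proposition~\ref{hole}]
Let $Q$ be a cube of side $\ell$. A \emph{boundary pattern} is a set $M$ of pairwise disjoint edges, each with exactly one endpoint in $Q$. Let $Q_M$ be $Q$ with these endpoints removed. There are at most $2^{2d\ell^{d-1}}$ patterns. Define
\[
 \mathfrak f=\ell^{-d}\max_M\E\log\Delta(Q_M).
\]
Since $Q$ has a perfect matching, Lemma~\ref{affine}(1) gives $\E\log\Delta(Q)\ge-C\ell^d$. Hence $|\mathfrak f|\le C$.

\smallskip
\noindent\emph{Upper bound.}
Apply Lemma~\ref{affine}(2) with $s=c\ell^{-1/2}$ and sum over patterns. This gives
\begin{equation}\label{eq:max}
 \E\max_M\log\Delta(Q_M)\le\ell^d(\mathfrak f+C\ell^{-1/2}).
\end{equation}
By \eqref{eq:D}, $D(Q_M)\le\Delta(Q_M)^2+\eta(1+2d)^{\ell^d}$. The empty pattern is allowed, so
\[
 \max_MD(Q_M)\le\max_M\Delta(Q_M)^2\cdot\bigl(1+\eta(1+2d)^{\ell^d}\Delta(Q)^{-2}\bigr).
\]
Use $\log(1+t)\le t^s/s$ with a small fixed $s$, together with Lemma~\ref{affine}. The expected logarithm of the last factor is then at most $\eta^se^{C\ell^d}$, which tends to $0$ by \eqref{eq:scales}. Thus \eqref{eq:max} also holds with $D^{1/2}$ in place of $\Delta$.

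Now partition $\Lambda$ into cubes $Q$ of side $\ell$. Let $\mathcal E$ be the set of edges joining different cubes, so that $|\mathcal E|\le dL^d/\ell$. For $S\subset\Lambda$, expansion in the weights of $\mathcal E$ gives
\[
 \Delta(S)\le\sum_M\prod_Q\Delta\bigl((S\cap Q)\setminus V(M)\bigr),
\]
where $M\subset\mathcal E$ runs over the matchings whose vertex set $V(M)$ lies in $S$. Square this, apply Cauchy--Schwarz, and sum over $S$ as in \eqref{eq:D}. We get
\[
 D(\Lambda)\le2^{|\mathcal E|}\sum_M\prod_QD(Q\setminus V(M))
 \le4^{|\mathcal E|}\prod_Q\max_MD(Q_M).
\]
Consequently,
\begin{equation}\label{eq:upper}
 \tfrac12\,\E\log D(\Lambda)\le L^d(\mathfrak f+C\ell^{-1/2}).
\end{equation}

\smallskip
\noindent\emph{Lower bound.}
We claim that a cube $Q'$ of side $\ell^2$ satisfies
\begin{equation}\label{eq:mosaic}
 \E\log\Delta(Q')\ge\ell^{2d}(\mathfrak f-C/\ell).
\end{equation}
Let $Q^\circ$ be the concentric cube of side $(\ell-4)\ell$, partitioned into cubes of side $\ell$. Put a pattern $M$ attaining $\mathfrak f$ on one of these cubes, say $Q$. Extend the partition to $\Z^d$, and consider the group generated by the reflections in the half-integer hyperplanes between adjacent cubes. It acts simply transitively on the cubes. An edge crossing a face is fixed by the reflection in that face. Hence, for each element $\omega$ of the group, the edges of the orbit of $M$ which meet $\omega Q$ are exactly those of $\omega M$. In particular, the orbit is a matching. Keep those of its edges which meet $Q^\circ$.

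Some of these edges protrude into the collar $Q'\setminus Q^\circ$, which has thickness $2\ell$. We match the other vertices of the collar. Consider the slab attached to a face of $Q^\circ$ normal to $e_i$, and choose $j\ne i$. Cut the slab into $2\ell\times2\ell$ squares parallel to $e_j$ and $e_i$, each standing on two adjacent small cubes. This is possible because $\ell-4$ is even. In each square the protruding endpoints form a symmetric subset of the bottom row, so Lemma~\ref{domino} applies. The rest of the collar consists of boxes with even sides.

We have constructed a perfect matching $\mathcal M$ of the complement in $Q'$ of the $(\ell-4)^d$ sets $\omega Q_M$. At most $C\ell^{2d-1}$ edges of $Q'$ fail to lie inside one of these sets. Regard $\det B_{Q'}$ as a polynomial in their weights. The coefficient of $\prod_{e\in\mathcal M}b_e$ has absolute value $\prod_\omega\Delta(\omega Q_M)$, and each factor has the law of $\Delta(Q_M)$. Lemma~\ref{affine}(1) proves \eqref{eq:mosaic}.

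Apply Lemma~\ref{affine}(1) once more, now to the constant term in the weights of the edges between the cubes of side $\ell^2$. For aligned $Z$ this gives
\begin{equation}\label{eq:lower}
 \E\log\Delta(\Lambda\setminus Z)\ge L^d\mathfrak f-C|Z|-CL^d/\ell .
\end{equation}

\smallskip
\noindent\emph{Concentration.}
By Lemma~\ref{affine}(2), each of $\log D(\Lambda)$ and $\log\Delta(\Lambda\setminus Z)$ is within $L^d\ell^{-1/2}$ of its mean, except with probability $2\exp(-cL^d/\ell)$. There are at most $L^{d+1}$ aligned cubes, and $D(\Lambda\setminus Z)\ge\Delta(\Lambda\setminus Z)^2$. The proposition follows from \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:scales}.
\end{proof}

\subsection{A diagonal scaling of the resolvent}

Let
\[
 \G=(\eta+A_\Lambda)^{-1}=(\eta-A_\Lambda)(\eta^2+H_\Lambda^2)^{-1}.
\]
Its symmetric part is positive definite, preserves parity, and has diagonal $g^2$. Its antisymmetric part reverses parity. By Jacobi's identity, its principal minors are
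\begin{equation}\label{eq:w}
 w(U):=\det\G_{U,U}=\frac{D(\Lambda\setminus U)}{D(\Lambda)} .
\end{equation}
Put $\rho=L^{3d/\alpha}$. Apply \eqref{eq:small} to the polynomials in \eqref{eq:D} for $S=\Lambda$ and $S=\Lambda\setminus\{v\}$, and take a union bound. With probability at least $1-CL^{-d}$, every edge $xy$ of $\Lambda$ and every other vertex $v$ satisfy
\begin{equation}\label{eq:apriori}
 w(\{x,y\})\le\rho^2,\qquad w(\{v,x,y\})\le\rho^2g(v)^2 .
\end{equation}
For the rest of the section we work on the event where \eqref{eq:apriori} and the conclusion of Proposition~\ref{hole} hold. The remaining arguments are deterministic. The letters $x,x'$ denote even vertices of $\Lambda$, and $y,y'$ denote odd ones. Define
\[
 \phi(x)=\log g(x),\qquad \phi(y)=\max_{x\sim y}\phi(x).
\]

\begin{lemma}\label{gauge}
For all $x,y$,
\[
 g(y)\le\rho\,e^{-\phi(y)},\qquad |\G(x,y)|\le2\rho\,e^{\phi(x)-\phi(y)} .
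\]
\end{lemma}

\begin{proof}
Choose $x'\sim y$ with $\phi(x')=\phi(y)$. We have
\[
 g(x')^2g(y)^2+\G(x',y)^2=w(\{x',y\})\le\rho^2 .
\]
This proves the first bound, and the second one for $x=x'$. For $x\ne x'$, write $u=\G(x,y)$, $u'=\G(x',y)$ and $k=\G(x,x')$, so that $|k|\le g(x)g(x')$. Then
\begin{align*}
 w(\{x,x',y\})&=g(y)^2\bigl(g(x)^2g(x')^2-k^2\bigr)+u^2g(x')^2+u'^2g(x)^2-2uu'k\\
 &\ge\bigl(|u|\,g(x')-|u'|\,g(x)\bigr)^2 .
\end{align*}
By \eqref{eq:apriori} and $|u'|\le\rho$, it follows that $|u|\,g(x')\le2\rho\,g(x)$.
\end{proof}

For an aligned cube $Z$, let $\phi_Z$ be the mean of $\phi$ over $Z$.

\begin{lemma}[Mean oscillation]\label{osc}
If $Z$ is aligned and has side at most $10R$, then
\[
 \sum_{v\in Z}|\phi(v)-\phi_Z|\le CR^{d+1}\log L .
\]
\end{lemma}

\begin{proof}
Put $h(x)=e^{\phi(x)}$ and $h(y)=\rho e^{-\phi(y)}$. Lemma~\ref{gauge} and positive definiteness give $|\G(v,v')|\le2h(v)h(v')$ for all $v,v'$. Hence
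\[
 w(Z)\le(2|Z|\rho)^{|Z|}e^{-2\Theta},
 \qquad\text{where}\quad
 \Theta=\sum_{y\in Z}\phi(y)-\sum_{x\in Z}\phi(x).
\]
By \eqref{eq:w} and Proposition~\ref{hole}, $\Theta\le CR^d\log L$.

On every edge $xy$ the difference $\phi(y)-\phi(x)$ is nonnegative. Its sum over any perfect matching of $Z$ equals $\Theta$. The edges of $Z$ are covered by $2d$ perfect matchings. Indeed, number the layers of $Z$ normal to $e_j$ by $1,2,\dots$. One matching joins the layers $2k-1$ and $2k$. Another joins the layers $2k$ and $2k+1$, and matches each of the two extreme layers within itself. Therefore
\[
 \sum_{x,y\in Z,\ x\sim y}|\phi(y)-\phi(x)|\le2d\,\Theta\le CR^d\log L .
\]
The $\ell^1$ Poincar\'e inequality on the cube $Z$ completes the proof.
\end{proof}

To pass from the mean to individual vertices, we show that a large value of $\phi$ spreads over a large set. Put
\[
 \lambda=\log(\rho L^{d+1}),\qquad \phi_*=\tfrac12\log\frac{\eta}{5d^2}.
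\]
Since $\|H_\Lambda\|\le2d$, we have $\phi\ge\phi_*$ everywhere.

\begin{lemma}[A matching along which $\phi$ is almost constant]\label{match}
Let $Y=\{y:\phi(y)\ge\phi_*+\lambda\}$. For large $\ell$ there is an injection $\iota$ from $Y$ to the even vertices such that $\iota(y)\sim y$ and $\phi(\iota(y))\ge\phi(y)-\lambda$.
\end{lemma}

\begin{proof}
For $y\in Y$, let $A'(y,x)=A(y,x)$ if $\phi(x)\ge\phi(y)-\lambda$, and let $A'(y,x)=0$ otherwise. For $y,y'\in Y$, the identity $(\eta+A_\Lambda)\G=1$ reads
\[
 \sum_xA'(y,x)\G(x,y')=\delta_{yy'}-\eta\,\G(y,y')-\sum_x(A-A')(y,x)\G(x,y').
\]
Multiply by $e^{\phi(y')-\phi(y)}$. This is a similarity transformation of $Y\times Y$ matrices. By Lemma~\ref{gauge}, the last two terms become at most
\[
 \eta\rho^2e^{-2\phi(y)}+4d\rho\,e^{-\lambda}\le CL^{-d-1}
\]
in absolute value. As $|Y|\le L^d$, the matrix on the left is invertible. So $A'$ has a nonzero minor of order $|Y|$. Any nonzero term in the expansion of this minor gives $\iota$.
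\end{proof}

\begin{proof}[Proof of Proposition~\ref{product}]
Let $x_0$ be even and $y_0$ odd, both in $\Lambda_{L/4}$, with $|x_0-y_0|\le R$. By \eqref{eq:scales}, there is an aligned cube $Z\supset\Lambda_{3R}(x_0)$ of side at most $10R$. We claim that
\begin{equation}\label{eq:point}
 \phi(x_0)\le\phi_Z+CR\log L .
\end{equation}
Since $\phi_Z\ge\phi_*$, we may assume that $\phi(x_0)\ge\phi_*+(R+1)\lambda$.

Let $\mathcal N(U)$ be the set of neighbours of $U$. Put $U_0=\{x_0\}$ and $U_{k+1}=\iota(\mathcal N(U_k))$ for $k<R$. By induction, $U_k\subset\Lambda_{2k}(x_0)$ and $\phi\ge\phi(x_0)-k\lambda$ on $U_k$. The same lower bound holds on $\mathcal N(U_k)$. So $\mathcal N(U_k)\subset Y$, and the recursion is well defined.

Exactly $2d(|\mathcal N(U_k)|-|U_k|)$ edges of $\Z^d$ leave the set $U_k\cup\mathcal N(U_k)$. By the edge isoperimetric inequality, at least $2d|U|^{1-1/d}$ edges leave any finite set $U$. As $\iota$ is injective,
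\[
 |U_{k+1}|=|\mathcal N(U_k)|\ge|U_k|+|U_k|^{1-1/d}.
\]
Thus $|U_R|\ge cR^d$. Since $U_R\subset Z$, Lemma~\ref{osc} gives
\[
 cR^d\bigl(\phi(x_0)-R\lambda-\phi_Z\bigr)\le CR^{d+1}\log L ,
\]
which proves \eqref{eq:point}.

Now exchange the roles of the two parities. This gives a function $\phi'$ which equals $\log g$ on odd vertices and satisfies $\phi'(y_0)\le\phi'_Z+CR\log L$. By the first bound of Lemma~\ref{gauge} and its counterpart for $\phi'$, we have $\phi+\phi'\le\log\rho$ at every vertex. Hence
\[
 \log\bigl(g(x_0)g(y_0)\bigr)\le\phi_Z+\phi'_Z+CR\log L\le CR\log L .\qedhere
\]
\end{proof}

\section{The infinite hopping model}\label{s:5}

\subsection{Absence of localization}

Under localization, a near-zero mode on one sublattice has a partner nearby on the other sublattice. Proposition~\ref{product} then excludes near-zero modes altogether, and this contradicts \eqref{eq:alt}.

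\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $\zeta<1$. The event that the supremum in \eqref{eq:main} is finite is translation invariant, because $|x+z|^{1/2}\le|x|^{1/2}+|z|^{1/2}$. So it has probability $0$ or $1$. Suppose that it has probability $1$. Then, for an almost surely finite $C_\omega$,
\begin{equation}\label{eq:loc}
 \sup_t\bigl\|\ind_{\{y:|y-x|\ge s\}}e^{-itH}P_a\delta_x\bigr\|
 \le C_\omega\exp\bigl(|x|^{1/2}-s^\zeta/2\bigr)
 \qquad\text{for all }x\text{ and }s\ge0 .
\end{equation}
Take $L$, $R$ and $\Lambda$ as in Section~\ref{s:4}, fix $\zeta'\in(\zeta_d,\zeta)$, and put
\[
 r=\lfloor L/20\rfloor,\qquad \eta=\exp(-L^{\zeta'}).
\]
We show that the sum in \eqref{eq:alt} tends to $0$ in probability as $\ell\to\infty$, which is the required contradiction.

By \eqref{eq:t1} and \eqref{eq:loc}, almost surely for large $\ell$ we have $\tau_x(u)\le e^{-cL^\zeta}$ for all $x\in\Lambda_{L/4}$ and $u>0$. Since $\zeta'<\zeta$, estimates \eqref{eq:t3} and \eqref{eq:t2} give
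\begin{equation}\label{eq:close}
 \sum_{x\in\Lambda_{3r}}\varepsilon_x^2\longrightarrow0,
 \qquad
 \max_{x\in\Lambda_{L/4}}\Bigl|g(x)^2-\frac{\nu(x)}\eta\Bigr|\longrightarrow0
 \qquad\text{almost surely}.
\end{equation}
It remains to treat $\sum_{x\in\Lambda_{3r}}\nu(x)$.

If $d=1$, then Theorem~\ref{KV} applies, by (H1) and (H2). It gives
\[
 \E\nu(0)\le\mu_b(-\sqrt\eta,\sqrt\eta)+\eta\le CL^{-2\zeta'}=o(1/L),
\]
which suffices.

Let $d\ge2$, and suppose that $\nu(x)\ge L^{-d-1}$ for some $x\in\Lambda_{3r}$. Put
\[
 F=\eta(H^2+\eta^2)^{-1/2},\qquad \psi_t=\sin(tH)P_a\delta_x .
\]
Note that $\|F\|\le1$ and $\|F\delta_v\|^2=\nu(v)$. By Lemma~\ref{kernel} and the spectral theorem,
\[
 \lim_{T\to\infty}\frac1T\int_0^T\|F\psi_t\|^2dt
 =\tfrac12\|FP_a\delta_x\|^2\ge\tfrac12\bigl(\nu(x)-\eta^2/a^2\bigr).
\]
So, for large $\ell$, there is $t$ with $\|F\psi_t\|\ge\frac12L^{-(d+1)/2}$. The vector $\psi_t$ has norm at most $1$ and is supported on the parity opposite to $x$. Hence, by \eqref{eq:loc},
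\[
 \tfrac12L^{-(d+1)/2}\le
 \sum_{\substack{|y-x|\le R\\ y-x\text{ odd}}}\nu(y)^{1/2}
 +C_\omega\exp\bigl(L^{1/2}-R^\zeta/2\bigr).
\]
The last term is negligible, because $\zeta\zeta_d>1/2$. Thus some $y$ in the sum has $\nu(y)\ge L^{-3d-2}$. Both $x$ and $y$ lie in $\Lambda_{L/4}$, so \eqref{eq:close} yields
\[
 g(x)\,g(y)\ge L^{-3d-2}\exp(L^{\zeta'})-1 .
\]
For large $\ell$ this exceeds $L^{CR}$, and also $\eta\le e^{-R}$. By Proposition~\ref{product}, the probability that such an $x$ exists tends to $0$. Therefore $\sum_{x\in\Lambda_{3r}}\nu(x)\le1/L$ with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We may assume that $\zeta<1$. Fix $\zeta'\in(\zeta_d,\zeta)$. If (1) fails, then
\[
 \E\sum_{x,y}\exp\bigl(|x-y|^{\zeta'}-|x|^{1/2}\bigr)K_a(x,y)<\infty,
\]
which contradicts Theorem~\ref{main}.

For (2) we use the argument of \cite{DJLS96}. Suppose that such a basis exists. For large $s$, every $\psi_k$ with $|x_k|\le s$ has at least half of its mass in $\Lambda_{2s}$. So there are at most $2|\Lambda_{2s}|$ such $k$, and $\sum_k\exp(-|x_k|^{1/3})<\infty$. We also have
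\[
 2|x_k|^{1/3}\le3|x|^{1/3}+3|x-x_k|^{1/3}-|x_k|^{1/3},
 \qquad
 |x-y|^\zeta\le|x-x_k|^\zeta+|y-x_k|^\zeta .
\]
It follows that
\[
 K_a(x,y)\le\sum_k|\psi_k(x)\psi_k(y)|\le C'_\omega\exp\bigl(3|x|^{1/3}-|x-y|^\zeta/2\bigr).
\]
This makes the supremum in \eqref{eq:main} finite for the exponent $\zeta'$, which has probability zero.
\end{proof}

\subsection{Examples}

The first example shows the range of the theorem. The others show that its hypotheses cannot simply be dropped.

\paragraph{\emph{Strong disorder.}}
Let $b=e^{-\kappa U}$ with $U$ uniform on $[0,1]$. Theorem~\ref{main} applies for every $\kappa>0$ and every $d$. When $\kappa$ is large, a typical vertex has one incident weight far larger than the others, and yet the band centre is not exponentially dynamically localized.

\paragraph{\emph{Bernoulli entries.}}
Let $b=1$ with probability $p<1/(2d)$ and $b=0$ otherwise; for $d=1$ this law is treated in \cite{BP25}. Then $K_a(0,y)$ vanishes unless $0$ and $y$ are joined by edges of weight $1$. Hence $\E K_a(0,y)\le(2dp)^{|y|}$, and (H2) cannot be omitted. Now replace the values $0$ and $1$ by uniform variables on $[0,\varepsilon]$ and $[1-\varepsilon,1]$. By Corollary~\ref{cor}, exponential decay is lost for every $\varepsilon\in(0,1)$.

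\paragraph{\emph{Breaking the shift invariance.}}
Give weights in $[\frac12,1]$ to the edges $\{x,x+e_1\}$ with $x_1$ even, and weights in $[0,\frac1{8d}]$ to all other edges. Then $H$ has no spectrum in $(-\frac14,\frac14)$. So independence and regularity do not suffice when the laws are only periodic.

\section*{Remarks and open questions}

\begin{remark}[The exponent]
The value of $\zeta_d$ comes from the error $L^d\ell^{-1/2}$ in Proposition~\ref{hole}. We have not tried to optimize it.
\end{remark}

\begin{question}[Slower decay]
Does Theorem~\ref{main} hold for every $\zeta>0$ when $d\ge3$, with a correspondingly smaller factor in $|x|$? Is some moment $M_{a,p}(T)$ always unbounded under (H1) and (H2)?
\end{question}

\begin{question}[The density of states]
Let $d\ge3$ and let $b$ have a bounded density. Is $\mu_b$ H\"older continuous at $0$? By Theorem~\ref{transport}, this would give power-law transport at every disorder strength.
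\end{question}

\begin{question}[Spectral type]
For $d\ge3$ and arbitrarily strong disorder satisfying (H1) and (H2), is there an interval of absolutely continuous spectrum around $0$?
\end{question}

\end{document}
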